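# On the distribution of curve estimates that adapt to spatial inhomogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian white noise, linear curve estimates are normally distributed, but they miss the optimal rate when the smoothness of the curve is inhomogeneous. We ask whether any estimate can combine the optimal rate with a tractable distribution. We consider the mean integrated square error over classes of monotone functions, of convex functions and of functions of bounded variation, and over Besov classes with $1\le p<2$. For every estimate with the optimal rate, each of the following fails to hold uniformly over the class: convergence to a given continuous law after deterministic norming, asymptotic symmetry, consistency of a bootstrap or any other estimate of its distribution, and consistency of a standard error. In Besov classes each of the first three fails at almost every point for some fixed curve. Allowing randomized estimates, we also find the exact order of the cost. Until the rate of linear estimates is reached, a uniform normal approximation with error $\varepsilon$ multiplies the minimax risk by $(\log(1/\varepsilon))^{\kappa/2}$, and a bootstrap or standard error with error $\varepsilon$ multiplies it by $\varepsilon^{-\kappa}$. The exponent $\kappa$ is explicit. It is $1/3$ for monotone and $1/10$ for convex functions.

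*AMS subject classification:* Primary 62G05, 62C20; secondary 62E20, 62G09.

*Key words and phrases:* asymptotic normality, bootstrap, constrained risk inequality, local bandwidth, shape restrictions, spatial adaptation, white noise model.

## 1 Introduction

A curve estimate should be close to the curve, and it should have a sampling distribution that one can work with. A kernel estimate with deterministic bandwidth meets the second demand, since in Gaussian noise it is normal with known variance. It does not meet the first when the smoothness of the curve varies from place to place. Optimal rates are then attained by nonlinear methods, such as wavelet thresholding (Donoho and Johnstone, 1998), locally adaptive splines (Mammen and van de Geer, 1997) and the bandwidth selector of Lepski, Mammen and Spokoiny (1997). The distribution theory of nonlinear estimates is much less convenient. Under shape restrictions, for instance, the usual estimates have non-normal limits (Prakasa Rao, 1969; Groeneboom, Jongbloed and Wellner, 2001).

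Gijbels and Mammen (1998) met both sides of this conflict in one procedure. They studied kernel estimates of a convex function with a local plug-in bandwidth. If the pilot estimate is oversmoothed, the bandwidth is asymptotically deterministic, and the optimal rate is lost (their Theorem 2). If it is not oversmoothed, they obtain the optimal rate, but the bandwidth stays random and the estimate is only mixed normal (their Theorem 5).

Is this a weakness of plug-in rules, or does every method face the same choice? One could hope for an estimate with the optimal rate that has at least one of the following properties, uniformly over the class.

(i) After deterministic norming it has a continuous limit law, normal or not.

(ii) Its distribution is asymptotically symmetric, as for example a scale mixture of normal laws is.

(iii) Its distribution up to location, or just its standard deviation, can be estimated consistently.

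We consider three kinds of classes of functions on $[0,1]$. For $c>0$ and an integer $s\ge1$ put

$$\mathcal M^{\rm TV}_{s,c}=\{m: TV(m^{(s-1)})\le c\},\qquad \mathcal M^{+}_{s,c}=\{m\in\mathcal M^{\rm TV}_{s,c}: m^{(s-1)}\text{ is nondecreasing}\}.\tag{1.1}$$

Thus $\mathcal M^+_{1,c}$ consists of monotone and $\mathcal M^+_{2,c}$ of convex functions. For $1\le p<2$ and real $s>1/p-1/2$ we also consider the Besov class

$$\mathcal M^{\rm B}_{s,p,c}=\{m\in L_2:\ \|\nabla_t^r m\|_{L_p[0,1-rt]}\le ct^s\ \text{ for } 0<t<1/r\},\tag{1.2}$$

where $r=\lfloor s\rfloor+1$ and $\nabla^r_t$ is the $r$th difference with step $t$.

Our main result is that in each of these classes *no estimate with the optimal rate has any of the properties (i)–(iii)*. This is not the familiar difficulty with bias, because we allow any deterministic centering, even one that depends on the unknown curve. We also determine, up to constants, how much risk must be given up for a normal approximation, a bootstrap or a standard error of prescribed accuracy. Normality turns out to be exponentially cheaper than the other two.

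The closest earlier results known to us concern particular estimates. Besides those of Gijbels and Mammen, there is the work of Banerjee, Durot and Sen (2019). They obtain normal limits by averaging isotonic estimates over many subsamples, and show for the inverse regression function that the normalized maximal risk then diverges. Sen, Banerjee and Woodroofe (2010) study the inconsistency of the bootstrap for the Grenander estimate. Leeb and Pötscher (2006) show that the distributions of certain shrinkage estimates cannot be estimated uniformly. Our treatment of (iii) uses their observation that a quantity which can be estimated is nearly constant along contiguous alternatives; see also Beran (1997).

Lower bounds for all estimates that satisfy a side condition were given by Brown and Low (1996) and by Derumigny and Schmidt-Hieber (2023). Their side conditions restrict the risk or the bias, whereas ours concern the form of the distribution. Lemma 1 below is related to the classical fact that transformations preserving normality are essentially affine (Nabeya and Kariya, 1986).

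Section 2 gives the model and the two main tools. Section 3 treats estimates with the optimal rate, and Section 4 shows what can be gained by giving up part of the rate. All proofs are in Section 5.

## 2 Preliminaries

We observe

$$dY(t)=m(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,\tag{2.1}$$

where $W$ is a Brownian motion and $0<\sigma\le1$ is known. An estimate $\hat m(x)$ is a measurable function of $x$, of $Y$, and of auxiliary random variables independent of $Y$. It may depend on $\sigma$ and on the class. We write $R(m,x)=E_m(\hat m(x)-m(x))^2$. The norm of $L_2$ is $\|\cdot\|$, Lebesgue measure is $|\cdot|$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

Throughout, $\mathcal M$ is one of the classes (1.1), (1.2). For the classes (1.1) we put $p=1$ and $r=s$. Let $s'=s-1/p+1/2$ and

$$\rho_\sigma=\sigma^{4s/(2s+1)},\qquad \rho_\sigma^{\rm lin}=\sigma^{4s'/(2s'+1)}.$$

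These are the optimal rate for the mean integrated square error and the slower optimal rate of linear estimates (compare Donoho and Johnstone, 1998). Constants $C$, and those implied by $\asymp$, depend at most on $\mathcal M$.

Let $F_{m,x}$ be the distribution function and $\tau_m(x)$ the standard deviation of $\hat m(x)$. We measure the failure of (i)–(iii) by four *defects*:

$$\begin{aligned}
\Delta^{G}(m,x)&=\inf_{a\in\mathbb R,\,b>0}\ \sup_t|F_{m,x}(a+bt)-G(t)|,\\
\Delta^{\rm sym}(m,x)&=\inf_a\sup_t|P_m(\hat m(x)-a\le t)-P_m(a-\hat m(x)\le t)|,\\
\Delta^{\rm boot}(m,x)&=E_m\inf_a\sup_t|\hat F_x(t)-F_{m,x}(a+t)|,\\
\Delta^{\rm se}(m,x)&=E_m\big[1\wedge|\log(\hat\tau(x)/\tau_m(x))|\big].
\end{aligned}$$

Here $G$ is a given continuous distribution function. The distribution function $\hat F_x$ and the standard error $\hat\tau(x)$ are arbitrary statistics that accompany $\hat m$. We read $0/0$ and $\infty/\infty$ as $1$. By the projection theorem, the infima are measurable for the completed $\sigma$-fields.

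The first tool is a constrained risk inequality. Put $\Theta=\{\theta\in\mathbb R^2:0\le\theta_2\le\theta_1\le1\}$.

**Proposition 1.** *Let $\Delta$ be one of the four defects and let $1\le d\le n$ be integers. There are $\varepsilon_0>0$, $A<\infty$, a finite set $\Gamma\subset\Theta$ containing $0$, and a set $\Gamma_0\subset\Gamma\setminus\{0\}$ of four points, with the following property. Let $m_\theta=m_0+\theta_1f_1+\theta_2f_2$, where $m_0\in L_2$, $\|f_1\|\le n\sigma$ and $\|f_2\|\le d\sigma$. If $\Delta(m_\theta,x)\le\varepsilon_0$ for all $\theta\in\Gamma$, then*

$$f_2(x)^2\le A\Big[d^2R(m_0,x)+\sum_{\theta\in\Gamma_0}R(m_\theta,x)\Big].\tag{2.2}$$

*The quantities $\varepsilon_0,A,\Gamma,\Gamma_0$ depend only on $n$, $d$ and the kind of defect. For $\Delta^G$ one can take $A=C_G(2+\log d)^2$, where $C_G$ depends only on $G$. One can take an absolute constant $A$ in each of the following cases:*

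- *$\Delta=\Delta^{\rm sym}$;*
- *$\Delta=\Delta^\Phi$, with $\varepsilon_0=\varphi(n+4)$;*
- *$\Delta=\Delta^{\rm boot}$ or $\Delta^{\rm se}$, with $\varepsilon_0=1/(100n)$;*
- *$n=1$, with $\varepsilon_0=1$, that is, with no condition on the estimate.*

For unrestricted estimates and $f_1=0$, the inequality of Brown and Low (1996) has $\exp(d^2)$ in place of $d^2$. Thresholding exploits this gap. By Proposition 1, an estimate with a small defect cannot exploit it.

The second tool is a version of soft thresholding whose output is almost exactly normal.

**Proposition 2.** *There is an absolute constant $\lambda_0\ge1$ such that the following holds for $\lambda\ge\lambda_0$. Put*

$$a(u)=20\lambda\log\big(1+e^{u/(20\lambda)}\big),\qquad b(u)=20\,a'(u).$$

*There is a Markov kernel, not depending on $u$, that turns $X\sim N(u,1)$ into a variable $U$ with the following properties for every $u\in\mathbb R$. The law of $U^*=(U-a(u))/b(u)$ is within $e^{-\lambda^2/3}$ of $N(0,1)$ in total variation, and $|EU^*|+|EU^{*2}-1|\le1/\lambda$.*

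Lou, Bresler and Pananjady (2025) construct kernels with nearly normal output that has a nonlinear mean and constant variance. Like them, we start from a signed kernel that undoes the Gaussian convolution. We need in addition a variance that vanishes exponentially as $u\to-\infty$. Noise whose logarithmic scale varies slowly also appears, for another purpose, in Nissim, Raskhodnikova and Smith (2007).

## 3 Estimation at the optimal rate

Fix an interval $I\subset[0,1]$ of positive length and a constant $C_0$. In this section we consider estimates with

$$\sup_{m\in\mathcal M}\int_IR(m,x)\,dx\le C_0\,\rho_\sigma.\tag{3.1}$$

**Theorem 1.** *Let $\Delta$ be one of the four defects. There is a $\delta>0$, depending only on $\mathcal M$, $I$, $C_0$ and the kind of defect, with the following property. For every $\sigma\le\delta$ and every estimate satisfying (3.1) there is an infinitely differentiable $m\in\mathcal M$ with*

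$$|\{x\in I:\Delta(m,x)>\delta\}|\ge\delta.$$

*In the classes (1.1) one can take $|m^{(s)}|\le1/\delta$. In $\mathcal M^+_{s,c}$ one can also take $m^{(s)}\ge c/4$.*

So the defect does not tend to zero uniformly in $m$, even after averaging over $x$. The failure is not confined to curves with jumps or kinks. An estimate that is optimal for all monotone functions has no uniform limit law even over those with $c/4\le m'\le1/\delta$. Over that smaller class alone, a linear estimate has the optimal rate and is exactly normal.

The curve in Theorem 1 depends on $\sigma$, so there is no conflict with limit theorems at a fixed smooth curve. In Besov classes, however, one curve can serve along a whole sequence of noise levels.

**Theorem 2.** *Let $\mathcal M=\mathcal M^{\rm B}_{s,p,c}$, and suppose that the estimates $\hat m_\sigma$ satisfy (3.1) with $I=[0,1]$ for all small $\sigma$. Let $\Delta_\sigma$ be their defect of one of the kinds $\Delta^G$, $\Delta^{\rm sym}$, $\Delta^{\rm boot}$. Then there is an $m\in\mathcal M$, not depending on $\sigma$, such that*

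$$\limsup_{\sigma\to0}\Delta_\sigma(m,x)>0\qquad\text{for almost every }x.$$

We now return to kernel estimates $\hat m_h(x)=h^{-1}\int K((x-t)/h)\,dY(t)$. Here $K$ is a symmetric, continuously differentiable probability density with compact support.

**Corollary.** *Let $\mathcal M=\mathcal M^+_{2,c}$ and let $I\subset(0,1)$ be closed. Let $\hat h(x)$ be any data-driven bandwidth. Suppose that there are deterministic $h_{m,\sigma}(x)=O(\sigma^{2/5})$ such that $\hat h(x)/h_{m,\sigma}(x)\to1$ in probability, both uniformly in $m\in\mathcal M$ and $x\in I$. Then*

$$\sigma^{-8/5}\sup_{m\in\mathcal M}E_m\int_I(\hat m_{\hat h(x)}(x)-m(x))^2dx\to\infty.$$

This contains Theorem 2 of Gijbels and Mammen (1998). Their truncated selector has the form $\sigma^{2/5}H(Z)$, where $H$ is bounded, $\log H$ is Lipschitz, and the variance of the oversmoothed pilot estimate $Z$ tends to zero. The corollary shows that no other way of stabilizing a truncated bandwidth can succeed.

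Our norming constants are deterministic. The results do not exclude pivots that are normalized by a scale which stays random in the limit, such as those of Deng, Han and Zhang (2021).

## 4 Estimation at a slower rate

Let $\mathcal R(\sigma,\varepsilon)$ be the infimum of $\sup_{m\in\mathcal M}\int_0^1R(m,x)\,dx$ over all estimates, possibly randomized, with $\Delta(m,x)\le\varepsilon$ for all $m\in\mathcal M$ and all $x$. For $\Delta^{\rm boot}$ and $\Delta^{\rm se}$ the infimum also runs over $\hat F$ and $\hat\tau$. Put

$$\kappa=\frac{2(2-p)}{p(2s+1)}\ \text{ for }\mathcal M^{\rm TV}_{s,c}\text{ and }\mathcal M^{\rm B}_{s,p,c},\qquad\kappa=\frac1{s(2s+1)}\ \text{ for }\mathcal M^+_{s,c}.$$

**Theorem 3.** *Uniformly in $0<\sigma\le1$ and $0<\varepsilon\le1/3$,*

$$\mathcal R(\sigma,\varepsilon)\asymp\begin{cases}\min\{\rho_\sigma(\log(1/\varepsilon))^{\kappa/2},\ \rho^{\rm lin}_\sigma\}&\text{for }\Delta^\Phi,\\[2pt] \min\{\rho_\sigma\,\varepsilon^{-\kappa},\ \rho_\sigma^{\rm lin}\}&\text{for }\Delta^{\rm boot}\text{ and }\Delta^{\rm se}.\end{cases}$$

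*Moreover, $\mathcal R(\sigma,0)\asymp\rho_\sigma^{\rm lin}$ for these three defects and for $\Delta^{\rm sym}$.*

In particular, an estimate whose distribution is always exactly symmetric has no better rate than a linear one. The main examples are as follows.

| Class | $\rho_\sigma$ | $\rho^{\rm lin}_\sigma$ | Factor for normality | Factor for a bootstrap or standard error |
|---|---|---|---|---|
| monotone | $\sigma^{4/3}$ | $\sigma$ | $(\log(1/\varepsilon))^{1/6}$ | $\varepsilon^{-1/3}$ |
| $TV(m)\le c$ | $\sigma^{4/3}$ | $\sigma$ | $(\log(1/\varepsilon))^{1/3}$ | $\varepsilon^{-2/3}$ |
| convex | $\sigma^{8/5}$ | $\sigma^{3/2}$ | $(\log(1/\varepsilon))^{1/20}$ | $\varepsilon^{-1/10}$ |
| $TV(m')\le c$ | $\sigma^{8/5}$ | $\sigma^{3/2}$ | $(\log(1/\varepsilon))^{1/5}$ | $\varepsilon^{-2/5}$ |

For convex functions, a normal approximation with error $\sigma^k$, for any fixed $k>0$, thus costs a factor of exact order $(\log(1/\sigma))^{1/20}$. We have not determined the exact cost of approximate symmetry or of a non-normal $G$.

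One construction gives all the upper bounds.

**Theorem 4.** *For every $D\ge1$ there are a randomized estimate $\hat m$ and a standard error $\hat\tau$, depending on $\mathcal M$, $\sigma$ and $D$, such that*

$$\sup_{m\in\mathcal M}\int_0^1R(m,x)\,dx\le C\min\{\rho_\sigma D^\kappa,\rho_\sigma^{\rm lin}\}$$

*and the following holds for all $m\in L_2$ and all $x$. The law of $\hat m(x)$ is within $e^{-D^2}$ of a normal law in total variation, $\Delta^{\rm se}(m,x)\le1/D$, and $\Delta^{\rm boot}(m,x)\le1/D$ for $\hat F_x=N(0,\hat\tau(x)^2)$.*

For the shape restricted classes the construction is a plug-in rule. Oversmoothed pilot estimates of $m^{(s)}$ decide which resolution levels are used near $x$.

## 5 Proofs

We begin with the case of a vanishing defect in a Gaussian shift model.

**Lemma 1.** *Let $(X,T)$ be a random vector in $\mathbb R^2\times\mathbb R$ under $P_0$, with $X\sim N(0,\Sigma)$, where $\Sigma$ may be singular. Put $dP_\theta=\exp(\theta^\top X-\theta^\top\Sigma\theta/2)\,dP_0$.*

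*(a) If $E_0T^2<\infty$ and the law of $T$ under $P_\theta$ is symmetric about some point for a dense set of $\theta\in\Theta$, then $E_\theta T$ is a polynomial in $\theta$ of degree at most two.*

*(b) If for a dense set of $\theta\in\Theta$ there are $a_\theta$ and $b_\theta>0$ such that $(T-a_\theta)/b_\theta$ has the continuous distribution function $G$ under $P_\theta$, then $\log b_\theta$ is affine in $\theta$.*

**Proof.** (a) Choose $t\ne0$ with $E_0e^{itT}\neq0$. The functions $\phi_\pm(\theta)=E_\theta e^{\pm itT}$ and $\mu(\theta)=E_\theta T$ extend to entire functions on $\mathbb C^2$, and

$$|\phi_\pm(\xi+i\zeta)|\le\exp(\zeta^\top\Sigma\zeta/2)\qquad(\xi,\zeta\in\mathbb R^2).$$

A center of symmetry equals the mean. Hence $\phi_+=e^{2it\mu}\phi_-$ on a dense subset of $\Theta$, and therefore on $\mathbb C^2$.

On a complex line through $0$, the functions $\phi_+$ and $\phi_-$ have order at most two, do not vanish identically, and have the same zeros. By Hadamard's factorization theorem their quotient is the exponential of a polynomial of degree at most two. So $\mu$ has degree at most two on every such line, and its homogeneous terms of higher degree vanish.

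(b) The measures $P_\theta$ are equivalent and depend continuously on $\theta$ in total variation. By the convergence of types theorem, the hypothesis extends to all of $\Theta$ and $b_\theta$ is continuous.

Let $T'$ be an independent copy of $T$, and put $\phi_t(\theta)=E_\theta|T-T'|^{it}$. This function extends to an entire function with

$$|\phi_t(\xi+i\zeta)|\le\exp(\zeta^\top\Sigma\zeta).$$

On $\Theta$ it equals $(b_\theta/b_0)^{it}\phi_t(0)$. Choose $t\neq0$ with $\phi_t(0)\ne0$. Then $\phi_t\phi_{-t}$ is a nonzero constant on $\Theta$, hence on $\mathbb C^2$. Thus $\phi_t=\phi_t(0)e^{itH}$, where $H$ is entire and equals $\log(b_\theta/b_0)$ on $\Theta$.

As in (a), $H$ is a polynomial of degree at most two. Its coefficients are real, so $\operatorname{Im}H(\xi+i\zeta)=\zeta^\top\operatorname{grad}H(\xi)$. By the bound on $\phi_t$, the affine function $\xi\mapsto-t\,\zeta^\top\operatorname{grad}H(\xi)$ is bounded above for each $\zeta$. So the gradient is constant. □

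**Proof of Proposition 1.** Write $T=\hat m(x)$, and let $P_\theta$, $F_\theta$, $\tau_\theta$ and $R_\theta=R(m_\theta,x)$ refer to $m_\theta$. We may assume $R_0<\infty$. In this proof $C$ is absolute. Put

$$Q_\theta(z)=\inf\{t:F_\theta(t)\ge\Phi(z)\},\qquad S_\theta=Q_\theta(1)-Q_\theta(-1).$$

Call $\theta$ and $\theta'$ *neighbours* if $\|m_\theta-m_{\theta'}\|\le\sigma$. For neighbours, the Neyman–Pearson lemma shows that an event with $P_\theta$-probability at least $\Phi(z)$ has $P_{\theta'}$-probability at least $\Phi(z-1)$. Hence

$$Q_\theta(z-1)\le Q_{\theta'}(z)\le Q_\theta(z+1).\tag{5.1}$$

In particular, the two medians differ by at most $S_\theta$. Also $|Q_\theta(0)-m_\theta(x)|\le(2R_\theta)^{1/2}$. Passing from $(u,0)$ to $(u,u)$ in $d$ steps, we get for $0<u\le1$

$$u|f_2(x)|\le(2R_{(u,0)})^{1/2}+(2R_{(u,u)})^{1/2}+d\max_{0\le j\le d}S_{(u,uj/d)}.\tag{5.2}$$

By Chebyshev's inequality,

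$$Q_\theta(3)-Q_\theta(-3)\le C\tau_\theta\le CR_\theta^{1/2}.\tag{5.3}$$

In all cases we take $\Gamma_0=\{(u_0,0),(u_0,u_0),(1,0),(1,1)\}$, with $u_0=1/2$ except in Step 4.

*Step 1: the cases with explicit $\varepsilon_0$.* Let $\Gamma$ consist of $\Gamma_0$ and the chain

$$(j/n,0),\ 0\le j\le n,\qquad (1,j/d),\ 1\le j\le d.$$

The chain has at most $2n$ steps, each between neighbours. By (5.2) with $u=1$, it suffices to show $S_\theta\le C\tau_0$ along the chain. For $n=1$ this follows from (5.1) and (5.3).

Consider $\Delta^\Phi$. The standard normal probability of a unit interval in $[-n-4,n+4]$ is at least $\Phi(n+4)-\Phi(n+3)>\varepsilon_0$. So there are $a_\theta$ and $b_\theta$ with

$$a_\theta+b_\theta(z-1)\le Q_\theta(z)\le a_\theta+b_\theta(z+1)\qquad(|z|\le n+3).$$

For neighbours, (5.1) now gives

$$2(n+1)b_{\theta'}\le Q_{\theta'}(n+2)-Q_{\theta'}(-n-2)\le Q_\theta(n+3)-Q_\theta(-n-3)\le2(n+4)b_\theta.$$

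Thus $b_\theta\le e^6b_0$ along the chain. Since $S_\theta\le4b_\theta$ and $4b_0\le Q_0(3)-Q_0(-3)$, the claim follows.

Consider $\Delta^{\rm boot}$, and let $\varrho(F,F')=\inf_a\sup_t|F(t)-F'(a+t)|$. This is a pseudometric. For neighbours, $\int\min(dP_\theta,dP_{\theta'})\ge2\Phi(-1/2)>1/2$. Integrating the inequality $\varrho(F_\theta,F_{\theta'})\le\varrho(\hat F_x,F_\theta)+\varrho(\hat F_x,F_{\theta'})$ against this minimum gives $\varrho(F_\theta,F_{\theta'})\le4\varepsilon_0$. Along the chain, therefore,

$$\varrho(F_\theta,F_0)\le0.08<\Phi(2)-\Phi(1).$$

This implies $S_\theta\le Q_0(2)-Q_0(-2)\le C\tau_0$.

For $\Delta^{\rm se}$, the same argument with the metric $1\wedge|\log(\tau/\tau')|$ on $[0,\infty]$ gives $\tau_\theta\le e^{0.08}\tau_0$. Then (5.3) applies.

*Step 2: a compactness argument.* The likelihood ratio $dP_\theta/dP_0$ has the form in Lemma 1, with

$$X_j=\sigma^{-2}\int f_j\,(dY-m_0\,dt),\qquad\Sigma_{jk}=\sigma^{-2}\int f_jf_k.$$

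The entries of $\Sigma$ are bounded by $n^2$. Take a sequence of such problems with $n$ fixed, in which the statistics $T_k$ are tight under $P_0$. Along a subsequence $\Sigma$ converges, and $(X,T_k)$ converges in law under $P_0$ to a pair $(X,T)$ as in Lemma 1.

For fixed $\theta$ the likelihood ratios have bounded moments of every order. So the law of $T_k$ under $P_\theta$ converges to that of $T$ under $P_\theta$. If $E_0T_k^2=1$, then $E_0T^2\le1$, and uniform integrability gives $E_\theta T_k\to E_\theta T$ and $E_0T_kX_2\to E_0TX_2$.

In the next two steps, $\Gamma^{(k)}$ is an increasing sequence of finite sets whose union is dense in $\Theta$. Each of them contains $0$, $\Gamma_0$ and the points $(u_0,u_0j/d)$, $0\le j\le d$.

*Step 3: symmetry.* For a function $\mu$ on $\Theta$ put

$$\mathcal D\mu=4\mu(\tfrac12,\tfrac12)-4\mu(\tfrac12,0)-\mu(1,1)+\mu(1,0).$$

For polynomials of degree at most two this equals $\partial\mu/\partial\theta_2$ at $0$. Let $\mu(\theta)=E_\theta T$, whose partial derivative there is $E_0TX_2$. We claim that for some $k$, the condition $\Delta^{\rm sym}\le1/k$ on $\Gamma^{(k)}$ implies

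$$|\mathcal D\mu-E_0TX_2|\le\tau_0.\tag{5.4}$$

Otherwise there is a counterexample $T_k$ for every $k$. Inequality (5.4) is trivial if $\tau_0=0$, and it is invariant under affine maps of $T$. So we may assume $E_0T_k=0$ and $E_0T_k^2=1$.

Pass to the limit as in Step 2. For $\theta\in\bigcup_k\Gamma^{(k)}$, the approximate centers of symmetry are bounded because $T_k$ is tight under $P_\theta$. Hence the limit law is symmetric. By Lemma 1(a) the left side of (5.4) tends to zero, a contradiction.

Now $|E_0TX_2|\le d\tau_0$ and $|\mu(\theta)-m_\theta(x)|\le R_\theta^{1/2}$. Applied to $\theta\mapsto m_\theta(x)$, the functional $\mathcal D$ gives $f_2(x)$. Therefore

$$|f_2(x)|\le(d+1)R_0^{1/2}+4\sum_{\theta\in\Gamma_0}R_\theta^{1/2},$$

which proves (2.2) with an absolute constant.

*Step 4: a general law $G$.* Take $u_0=1/(2+\log d)$. We claim that for some $k\ge100$ the following holds. If $\sup_t|F_\theta(a_\theta+b_\theta t)-G(t)|\le2/k$ for all $\theta\in\Gamma^{(k)}$, then

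$$b_\theta\le2\,b_0^{1-\theta_1}\,b_{(1,0)}^{\theta_1-\theta_2}\,b_{(1,1)}^{\theta_2}\qquad\text{for }\theta=(u_0,u_0j/d),\ 0\le j\le d.\tag{5.5}$$

Otherwise take counterexamples, normalized by $a_0=0$ and $b_0=1$, and pass to the limit as in Step 2. The limit $T$ has law $G$ under $P_0$, so it is nondegenerate under every $P_\theta$. By convergence of types, the constants $a_\theta,b_\theta$ converge for $\theta\in\bigcup_k\Gamma^{(k)}$, and their limits satisfy the hypothesis of Lemma 1(b). In the limit, (5.5) holds with equality and without the factor $2$. This is a contradiction.

Take $\varepsilon_0=1/k$ and $\Gamma=\Gamma^{(k)}$. Comparison with the quantiles of $G$ of orders $0.1$, $0.2$, $0.8$ and $0.9$ gives $C_G^{-1}b_\theta\le S_\theta\le C_Gb_\theta$. Put $\bar b=\max\{b_0,\ b_{(1,0)}/d,\ b_{(1,1)}/d\}$. The right side of (5.5) is at most $2d^{u_0}\bar b\le2e\bar b$. By (5.3), with a new constant $C_G$,

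$$d\,\bar b\le C_G\big(dR_0^{1/2}+R_{(1,0)}^{1/2}+R_{(1,1)}^{1/2}\big).$$

Now (2.2) follows from (5.2) with $u=u_0$. □

**A family of test functions.** Fix an infinitely differentiable function $L$ with $0\le L\le1$, support in $[-1,1]$, and $L=1$ on $[-1/2,1/2]$. Let $d\ge1$ be an integer and $M=d^2$. Put $n=M^s$ for $\mathcal M^+_{s,c}$, and $n=d$ for the other classes. Let $\varepsilon_0,A,\Gamma,\Gamma_0$ be given by Proposition 1. Suppose that

$$\sigma M^{s'+1/2}\le1.\tag{5.6}$$

Let $1/w$ be the integer part of $(\sigma M^{s'+1/2})^{-2/(2s+1)}$, and put $h=w/M$. Then

$$h^{s+1/2}\asymp\sigma M^{1/2-1/p},\qquad\sigma^2/h\asymp\rho_\sigma M^{(2/p-1)/(2s+1)}=\rho_\sigma n^\kappa.\tag{5.7}$$

The last expression equals $\rho_\sigma^{\rm lin}$ when equality holds in (5.6).

Divide $[0,1]$ into blocks of length $w$, and each block into $M$ cells of length $h$. For the midpoint $z$ of a cell, define the spike

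$$f_{2,z}(t)=\eta M^{1/p}h^sL((t-z)/h).$$

Here $\eta>0$ is a small constant depending only on $\mathcal M$. By (5.7), $\|f_{2,z}\|\le C\eta\,d\sigma\le d\sigma$, and $f_{2,z}^2\asymp M\sigma^2/h$ on the cell.

For $\mathcal M^{\rm TV}_{s,c}$ and $\mathcal M^{\rm B}_{s,p,c}$ put $f_{1,z}=0$. In $\mathcal M^+_{s,c}$ a spike alone would violate the shape restriction, so we place it on a smoothed jump of $m^{(s-1)}$:

$$f_{1,z}(t)=\eta M\|L^{(s)}\|_\infty\int\Lambda(t-y)\,L\Big(\frac{y-z}{2h}\Big)dy,\qquad\Lambda(t)=\mathbf 1[t>0]\,\frac{t^{s-1}}{(s-1)!}\,L(t/w).$$

This function vanishes outside $[z-3w,z+3w]$ and is bounded by $C\eta w^s$. Hence $\|f_{1,z}\|\le C\eta\,\sigma M^s\le n\sigma$.

The derivative $\Lambda^{(s)}$ is a unit mass at $0$ plus a function bounded by $C/w$. So $f_{1,z}^{(s)}$ differs by at most $C\eta$ from $\eta M\|L^{(s)}\|_\infty L((\cdot-z)/(2h))$, and this last function dominates $|f_{2,z}^{(s)}|$. It follows that $(\theta_1f_{1,z}+\theta_2f_{2,z})^{(s)}\ge-C\eta$ for $\theta\in\Theta$.

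Let $\mathcal F$ be the finite set of sums

$$f=\sum_{i=1}^{1/w}(\theta_{i1}f_{1,z_i}+\theta_{i2}f_{2,z_i}),$$

where $\theta_i\in\Gamma$ and $z_i$ is a cell midpoint in block $i$. The supports of the summands have bounded overlap.

In the classes (1.1) we have $\int|f^{(s)}|\le C\eta$ and $|f^{(s)}|\le CM$. For small $\eta$ this gives $\mathcal F\subset\mathcal M^{\rm TV}_{s,c}$. In the shape restricted case we also have $f^{(s)}\ge-C\eta$. With $\bar m(t)=ct^s/(2\,s!)$, the members of $\bar m+\mathcal F$ then lie in $\mathcal M^+_{s,c}$ and have $s$th derivative at least $c/4$.

In the Besov case $\|f\|_p\le C\eta h^s$ and $\|f^{(r)}\|_p\le C\eta h^{s-r}$. Thus

$$\|\nabla_t^rf\|_p\le C\eta\,t^s\min\{(h/t)^s,(t/h)^{r-s}\},\qquad\text{and also}\qquad\|f\|^2\le C\sigma^2/h.\tag{5.8}$$

We take $\eta$ so small that every finite sum of such functions belongs to $\mathcal M^{\rm B}_{s,p,c}$, provided that their cell lengths satisfy $h_{k+1}\le h_k/2$. The values of $d$ and $\sigma$ may differ between the terms.

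**Lemma 2.** *Assume (5.6) and put $N=2M\operatorname{card}\Gamma$. There is a $c_1>0$, depending only on $\mathcal M$, such that for every estimate, every $\bar m\in L_2$ and every measurable $B\subset[0,1]$,*

$$\max_{m\in\bar m+\mathcal F}\int_BR(m,x)\,dx\ \ge\ \frac{c_1n^\kappa\rho_\sigma}{A}\Big[|B|-N\max_{m\in\bar m+\mathcal F}|\{x\in B:\Delta(m,x)>\varepsilon_0\}|\Big].$$

**Proof.** Choose all $z_i$ and $\theta_i$ independently at random. Let $z_i$ be uniform on the $M$ midpoints in its block. Let the law of $\theta_i$ be the average of the uniform laws on $\{0\}\cup\Gamma_0$ and on $\Gamma$. Denote the resulting random member of $\bar m+\mathcal F$ by $\mathbf m$.

Fix $x$ in the cell with midpoint $z$ in block $i$. Condition on the choices in the other blocks, and let $m_0$ be $\bar m$ plus their contribution. Put $m_\theta=m_0+\theta_1f_{1,z}+\theta_2f_{2,z}$. Call $m_0$ *bad* if $\Delta(m_\theta,x)>\varepsilon_0$ for some $\theta\in\Gamma$. Each event $\{z_i=z,\ \theta_i=\theta\}$ has probability at least $1/N$. Therefore

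$$P(m_0\text{ is bad})\le N\,P(\Delta(\mathbf m,x)>\varepsilon_0).$$

If $m_0$ is not bad, Proposition 1 shows that the conditional expectation of $R(\mathbf m,x)$ is at least

$$\frac1{10}R(m_0,x)+\frac1{10M}\sum_{\theta\in\Gamma_0}R(m_\theta,x)\ \ge\ \frac{f_{2,z}(x)^2}{10MA}\ \ge\ \frac{c_1n^\kappa\rho_\sigma}A.$$

Take expectations and integrate over $B$. □

**Proof of Theorem 1.** Since $A=O(\log^2d)$, we can fix $d$ with $c_1n^\kappa|I|/A>2C_0$. Condition (5.6) holds for small $\sigma$. Apply Lemma 2 with $B=I$, taking $\bar m$ as above for $\mathcal M^+_{s,c}$ and $\bar m=0$ otherwise. By (3.1), some $m\in\bar m+\mathcal F$ satisfies

$$|\{x\in I:\Delta(m,x)>\varepsilon_0\}|\ge|I|/(2N).$$

This $m$ is infinitely differentiable, and the bounds on $m^{(s)}$ were shown above. □

**Proof of Theorem 2.** The total variation distance between $P_m$ and $P_{m'}$ is at most $\|m-m'\|/(2\sigma)$. For each of the three defects this gives

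$$|\Delta_\sigma(m,x)-\Delta_\sigma(m',x)|\le\|m-m'\|/\sigma.\tag{5.9}$$

We construct $m=\sum_{k\ge1}g_k$ in steps, which are grouped into rounds. Each round has a parameter $\alpha$, and each of the values $1/2,1/3,\dots$ is used in infinitely many rounds. For each $\alpha$ fix $d$ with $c_1n^\kappa\alpha/A>2C_0$. This determines $N$ and $\varepsilon_0=\varepsilon_0(\alpha)$. We write $\varepsilon_k$ for the value of $\varepsilon_0$ in use at step $k$.

A round starts with $B=[0,1]$ and continues as long as $|B|\ge\alpha$. At step $k$, choose $\sigma_k\le1/k$ so small that:

- conditions (3.1) and (5.6) hold;
- $h_k\le h_{k-1}/2$;
- every $f\in\mathcal F$ has $\|f\|\le2^{-k}\min_{j<k}\sigma_j\varepsilon_j$.

This is possible by (5.7) and (5.8). The last two requirements are void for $k=1$.

Put $\bar m=g_1+\dots+g_{k-1}$. Then $\bar m+\mathcal F\subset\mathcal M$. By Lemma 2 there is a $g_k\in\mathcal F$ such that

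$$B_k=\{x\in B:\Delta_{\sigma_k}(\bar m+g_k,x)>\varepsilon_k\}$$

has measure at least $|B|/(2N)$. Replace $B$ by $B\setminus B_k$. The round ends after finitely many steps, and its sets $B_k$ cover a set of measure at least $1-\alpha$.

The series for $m$ converges in $L_2$, and $\mathcal M$ is closed in $L_2$. So $m\in\mathcal M$. By (5.9), $\Delta_{\sigma_k}(m,x)>\varepsilon_k/2$ on $B_k$. For fixed $\alpha$, the points covered in infinitely many rounds with parameter $\alpha$ form a set of measure at least $1-\alpha$. On this set the upper limit is at least $\varepsilon_0(\alpha)/2$. Let $\alpha\to0$. □

**Proof of the Corollary.** Suppose that (3.1) holds along a sequence $\sigma\to0$. Theorem 1 gives $m\in\mathcal M$ and $x\in I$, depending on $\sigma$, with $|m''|\le1/\delta$ and $\Delta^\Phi(m,x)>\delta$.

Put $h=h_{m,\sigma}(x)$, and consider the process $\sigma^{-1}h^{1/2}\hat m_{uh}(x)$ for $1/2\le u\le2$. Its centered part has continuous paths and, for small $\sigma$, a law that does not depend on $m$, $x$ or $\sigma$. Since $K$ is symmetric, its mean has derivative $O(\sigma^{-1}h^{5/2})=O(1)$ in $u$. Hence

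$$\sigma^{-1}h^{1/2}(\hat m_{\hat h(x)}(x)-\hat m_h(x))\to0$$

in probability. But $\sigma^{-1}h^{1/2}\hat m_h(x)$ is normal with variance $\int K^2$. So $\Delta^\Phi(m,x)\to0$, a contradiction. □

**Proof of Theorem 3.** The upper bounds follow from Theorem 4, with $D=(\log(1/\varepsilon))^{1/2}$ for $\Delta^\Phi$ and $D=1/\varepsilon$ for the other two defects. For $\varepsilon=0$ use the linear estimate described in the proof of Theorem 4.

For the lower bounds, take the largest $d$ for which (5.6) holds and $\varepsilon\le\varepsilon_0$. Here we use the cases of Proposition 1 in which $A$ is absolute, and $d=1$ is always admissible. Lemma 2 with $B=[0,1]$ gives

$$\mathcal R(\sigma,\varepsilon)\ge c_1n^\kappa\rho_\sigma/A.$$

Replacing $d$ by $d+1$ changes $M$ and $n$ by bounded factors. If $d+1$ violates (5.6), then $n^\kappa\rho_\sigma\asymp\rho_\sigma^{\rm lin}$. This is always the case when $\varepsilon=0$. If $d+1$ violates $\varepsilon\le\varepsilon_0$, the explicit values of $\varepsilon_0$ give $D\le Cn$. □

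**Proof of Proposition 2.** The functions $a$ and $b$ are analytic near the strip $|\operatorname{Im}z|\le\lambda$. In this strip $\operatorname{Re}e^{\pm z/(20\lambda)}>0$ and $|\arg b|\le1/20$. Hence $\gamma=b'/b$ satisfies $|\gamma|\le(20\lambda)^{-1}$ and $|\gamma'|\le(20\lambda)^{-2}$.

For fixed real $t$ put

$$\omega(z)=\frac{t-a(z)}{b(z)},\qquad q(t,z)=\frac{\varphi(\omega(z))}{b(z)}=e^{\ell(z)},$$

with $\ell$ real on the real axis. Thus $q(\cdot,u)$ is the density that we want to produce. We have

$$\omega'=-\tfrac1{20}-\gamma\omega,\qquad\ell'=\gamma(\omega^2-1)+\tfrac1{20}\omega,\qquad\ell''=\gamma'(\omega^2-1)+(\tfrac1{20}+2\gamma\omega)\,\omega'.$$

With $\Omega=1+|\omega|/\lambda$, this gives $|\omega'|\le\Omega/20$ and $|\ell''|\le3\Omega^2/400$.

Let $y$ be real. On the square $|\operatorname{Re}z-y|\le\lambda$, $|\operatorname{Im}z|\le\lambda$, Gronwall's inequality gives $\Omega(z)\le2\Omega(y)$. So on this square

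$$|\ell''(z)|\le\tfrac1{10}\big(1+\omega(y)^2/\lambda^2\big).\tag{5.10}$$

Since $\ell'(y)$ is real, Taylor's formula yields

$$|q(t,y+iv)|\le q(t,y)\exp\{(v^2+\omega(y)^2)/20\}\qquad(|v|\le\lambda).\tag{5.11}$$

Define the signed kernel

$$\bar q(t,y)=\int_{-\lambda}^\lambda q(t,y+iv)\,\varphi(v)\,dv.$$

It is real, because the values of the integrand at $v$ and $-v$ are conjugate. Since $|\arg b|<\pi/4$, we have $\int q(t,z)\,dt=1$ in the strip. Hence $\int\bar q(t,y)\,dt=1-2\Phi(-\lambda)$.

*The signed kernel has nearly the right output.* Let $Z$ and $V$ be independent standard normal variables. Then

$$E\,\bar q(t,X)=E\,q(t,u+Z+iV)\,\mathbf 1[|V|\le\lambda].$$

By rotation invariance and the mean value property, the event $|Z+iV|\le\lambda$ contributes exactly $(1-e^{-\lambda^2/2})\,q(t,u)$. By (5.11), the rest has $L_1(dt)$ norm at most $Ce^{\lambda^2/20}e^{-\lambda^2/2}$. Thus

$$\int|E\,\bar q(t,X)-q(t,u)|\,dt\le Ce^{-2\lambda^2/5}.\tag{5.12}$$

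*The signed kernel is nearly positive.* Suppose $|\omega(y)|\le\lambda$. Then $|\ell''|\le1/5$ on the square by (5.10), and $|\ell'(y)|\le3\lambda/20$. Put $H(z)=\ell(z)+(z-y)^2/2$, so that

$$\bar q(t,y)=(2\pi)^{-1/2}\int_{-\lambda}^\lambda e^{H(y+iv)}dv.$$

On $[y-\lambda,y+\lambda]$ we have $H''\ge4/5$. So $H$ attains its minimum on this interval at an interior point $y^*$. By Cauchy's theorem we may move the path of integration to $\operatorname{Re}z=y^*$, at the cost of two horizontal segments.

On the new vertical path, $H(y^*+iv)$ differs from $H(y^*)-v^2/2$ by at most $v^2/10$ in modulus. The real part of its contribution is therefore at least

$$e^{H(y^*)}\big[P(|Z|\le\lambda)-(Ee^{Z^2/10}-1)\big]\ge e^{H(y^*)}(0.68-0.12)>0.$$

On the horizontal segments $z=\xi\pm i\lambda$, with $\xi$ between $y$ and $y^*$, we have

$$\operatorname{Re}H(z)\le H(\xi)-2\lambda^2/5\le H(y)-2\lambda^2/5.$$

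Since $e^{H(y)}=q(t,y)$, we conclude that

$$\bar q(t,y)\ge-\lambda e^{-2\lambda^2/5}q(t,y)\qquad\text{if }|\omega(y)|\le\lambda.\tag{5.13}$$

*The Markov kernel.* Put $q^+(t,y)=\max\{\bar q(t,y),0\}\,\mathbf 1[|\omega(y)|\le\lambda]$. By (5.11) and (5.13),

$$\int|q^+(t,y)-\bar q(t,y)|\,dt\le C\lambda e^{-2\lambda^2/5}$$

for every $y$. In particular, the integral of $q^+(\cdot,y)$ differs from $1$ by a quantity of this order. Given $X=y$, draw $U$ from the density proportional to $q^+(\cdot,y)$. Together with (5.12), this gives the total variation bound for large $\lambda$.

Finally, $|U-a(X)|\le\lambda b(X)$, and $\log b$ is Lipschitz with constant $1/(20\lambda)$. With $Z=X-u$ we get $|U^*|\le(\lambda+|Z|)e^{|Z|/(20\lambda)}$, so $EU^{*4}\le C\lambda^4$. By a maximal coupling and the Cauchy–Schwarz inequality, the first two moments of $U^*$ differ from $0$ and $1$ by at most $C\lambda^2e^{-\lambda^2/6}$. □

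**Proof of Theorem 4.** We use the piecewise polynomial basis of Alpert (1993). For dyadic $h$, let $\mathcal V_h$ be the space of functions that are polynomials of degree less than $r$ on each dyadic interval of length $h$. Its orthogonal complement has an orthonormal basis $\psi_{J,i}$, where $1\le i\le r$ and $J$ runs over the dyadic intervals with $|J|\le h$. The function $\psi_{J,i}$ is supported in $J$, is bounded by $C|J|^{-1/2}$, and is orthogonal to polynomials of degree less than $r$. Intervals of equal length are taken to be disjoint.

Put $\beta_{J,i}=\int m\psi_{J,i}$. For $m\in\mathcal M$,

$$\sum_{|J|=2^{-j}}\sum_i|\beta_{J,i}|^p\le C2^{-js'p}.\tag{5.14}$$

In the Besov class this follows from Hölder's inequality and the Jackson bound $\inf_{f\in\mathcal V_h}\|m-f\|_p\le Ch^s$ (DeVore and Lorentz, 1993). In the classes (1.1), Taylor's formula gives the stronger bound

$$|\beta_{J,i}|\le C|J|^{s-1/2}\,TV(m^{(s-1)};\operatorname{int}J).\tag{5.15}$$

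Put $M=D^{1/s}$ for $\mathcal M^+_{s,c}$, and $M=D^2$ otherwise. If (5.6) fails, then $\rho_\sigma^{\rm lin}\le\rho_\sigma D^\kappa$. In that case we use the projection estimate on $\mathcal V_h$ with $h\asymp\sigma^{2/(2s'+1)}$. It is normal with known variance, and by (5.14) its risk is at most $C(\sigma^2/h+h^{2s'})\le C\rho_\sigma^{\rm lin}$.

From now on assume (5.6). Let $h$ be the largest number of the form $2^{-j}$ with $h^{s+1/2}\le\sigma M^{1/2-1/p}$. Then $w=Mh\le1$ and $\sigma^2/h\asymp\rho_\sigma D^\kappa$. We shall bound the risk by $C\sigma^2/h$.

*Construction.* Say that $J$ has level $l\ge1$ if $|J|=2^{1-l}h$. Let $l^*$ be the least positive integer with $2^{-2s'l^*}\le w^{2/p-1}$. Coefficients above level $l^*$ are estimated by zero. By (5.14), this contributes at most $Ch^{2s'}w^{2/p-1}\le C\sigma^2/h$ to the risk.

From $Y$ and auxiliary noise one can generate independent observations of the model (2.1) whose inverse squared noise levels add up to at most $\sigma^{-2}$ (compare Nemirovski, 2000). Indeed, the weighted mean of such observations is sufficient, and it is distributed as $Y$ plus independent noise. We generate one observation with noise level $\sqrt2\sigma$. For each $l\le l^*$ and $i\le r$ we generate four more, with noise level $4\sqrt r\,l\sigma$. The first observation is used for the projection estimate on $\mathcal V_h$, which contributes $2r\sigma^2/h$ to the risk.

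For $\mathcal M^+_{s,c}$ we use pilot estimates. Let $z_J$ be the midpoint of $J$, and let $g=M|J|$ be the pilot bandwidth. At each level at most $3M$ intervals have $[z_J-g,z_J+g]\not\subset[0,1]$. Their coefficients are estimated by the empirical coefficients from one of the four observations. This costs at most

$$CM\sigma^2l^{*3}=C(\sigma^2/h)\,w\,l^{*3}\le C\sigma^2/h.$$

For the other intervals put $\pi_J(t)=C_1(-1)^sg^{-1/2}L^{(s)}((t-z_J)/g)$ and

$$\mu_J=\int m\,\pi_J=C_1g^{s-1/2}\int L\Big(\frac{t-z_J}g\Big)\,dm^{(s-1)}(t).$$

The norm of $\pi_J$ is a constant. For $m\in\mathcal M^+_{s,c}$ the measure $dm^{(s-1)}$ is nonnegative. Using (5.15) and taking $C_1$ large, we therefore get at each level

$$\mu_J\ge2M^{s-1/2}|\beta_{J,i}|,\qquad\sum_J\mu_J\le CM^{s+1/2}|J|^{s-1/2}.\tag{5.16}$$

For the other two classes we put $\pi_J=0$ and $\mu_J=0$ for all $J$.

Fix $(J,i)$ at level $l$, and write $\beta=\beta_{J,i}$ and $\mu=\mu_J$. From the four observations, after adding noise if necessary, we obtain independent variables $X_k\sim N(\nu_k,\sigma_l^2)$. Here $\sigma_l=C_2l\sigma$ and

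$$(\nu_1,\nu_2,\nu_3,\nu_4)=(\mu+\beta,\ \mu,\ -\mu-\beta,\ -\mu).$$

Put $\lambda_l=C_3Dl$ with a large constant $C_3\ge\lambda_0$, and $t_l=20\lambda_l\sigma_l\asymp D\sigma l^2$. Apply Proposition 2 with $\lambda=\lambda_l$ to the inputs $(X_k-lt_l)/\sigma_l$, using independent randomizations. Call the outputs $U_k$, and set

$$\hat\beta=\sigma_l(U_1-U_2-U_3+U_4).$$

The threshold $lt_l$ grows with the distance from the critical level, as in Delyon and Juditsky (1996).

*Risk.* Let $\chi(y)=1/(1+e^{-y})$. The normal law that approximates $\hat\beta$ has mean and variance

$$\bar\beta=\int_\mu^{\mu+\beta}\big[\chi(y/t_l-l)+\chi(-y/t_l-l)\big]dy,\qquad v=400\,\sigma_l^2\sum_{k=1}^4\chi(\nu_k/t_l-l)^2.$$

By the moment bounds in Proposition 2, $E(\hat\beta-\beta)^2\le2(\bar\beta-\beta)^2+Cv$. The integrand in $\bar\beta$ is at most $1$, and it falls short of $1$ by at most $\min\{1,e^{l-|y|/t_l}\}$. Moreover,

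$$v\le C\sigma_l^2\big(e^{-2l}+\mathbf 1[\mu+|\beta|>t_l]\big).$$

There are $r2^{l-1}/h$ coefficients at level $l$. So the terms $\sigma_l^2e^{-2l}$ add up to at most $C\sigma^2/h$. It remains to bound

$$T_l=\sum_{\text{level }l}\big\{(\bar\beta-\beta)^2+\sigma_l^2\,\mathbf 1[\mu+|\beta|>t_l]\big\}.$$

In the classes without shape restriction, $\mu=0$ and $|\bar\beta-\beta|\le\min\{|\beta|,(l+1)t_l\}$. Since $\sigma_l\le t_l$, (5.14) gives

$$T_l\le C(lt_l)^{2-p}\sum_{\text{level }l}|\beta|^p\le Cl^32^{-ls'p}(D\sigma)^{2-p}h^{s'p}\le Cl^32^{-ls'p}\,\sigma^2/h.$$

The last step uses $h^{s'p+1}=h^{p(s+1/2)}\le\sigma^pD^{p-2}$.

In $\mathcal M^+_{s,c}$, (5.16) shows that $y\ge M^{s-1/2}|\beta|$ on the range of integration. Since $x\min\{1,e^{l-x}\}\le l$ for $x\ge0$, we get

$$|\bar\beta-\beta|\le\min\{|\beta|,\ lt_lM^{1/2-s}\}.$$

Also $\mathbf 1[\mu+|\beta|>t_l]\le2\mu/t_l$. Using (5.14), (5.16) and $D=M^s$, we obtain

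$$T_l\le Cl^32^{-l(s-1/2)}\,\sigma M^{1/2}h^{s-1/2}\le Cl^32^{-l(s-1/2)}\,\sigma^2/h.$$

In both cases $\sum_lT_l\le C\sigma^2/h$. This proves the risk bound.

*Distribution.* Let $m\in L_2$ be arbitrary. A point $x$ lies in one interval $J$ at each level. Hence $\hat m(x)$ is the sum of a normal variable with known positive variance and of terms $\pm\sigma_l\psi_{J,i}(x)U_k$. All these summands are independent, because they come from different observations.

By Proposition 2, the law of $\hat m(x)$ is within

$$4r\sum_{l\ge1}e^{-\lambda_l^2/3}\le\tfrac12e^{-D^2}$$

of a normal law in total variation, if $C_3$ is large. Let $V$ be the variance of this normal law. The moment bounds give $|\tau_m(x)^2/V-1|\le2/\lambda_1$.

The variance $V$ is a known constant plus a known nonnegative combination of values $b(u)^2$, where each $u$ is the mean of an observed input with variance one. Define $\hat\tau(x)^2$ by replacing each $u$ by that input. Since $\log b$ is Lipschitz with constant $1/(20\lambda_l)$,

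$$E|\hat\tau(x)^2/V-1|\le E\big(e^{|Z|/(10\lambda_1)}-1\big)\le1/\lambda_1,$$

where $Z$ is standard normal.

Both $1\wedge|\log y|$ and the Kolmogorov distance between $N(0,y)$ and $N(0,1)$ are at most $C|y-1|$. Therefore $\Delta^{\rm se}\le C/\lambda_1$ and $\Delta^{\rm boot}\le C/\lambda_1+\frac12e^{-D^2}$, with an absolute constant $C$. For large $C_3$ both bounds are at most $1/D$. □

## References

Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, **24**, 246–262.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, **47**, 720–757.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.*, **49**, 1–24.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

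Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, **3**, 215–228.

Deng, H., Han, Q. and Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.*, **49**, 2021–2052.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.*, **51**, 1510–1533.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation.* Springer, Berlin.

Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Gijbels, I. and Mammen, E. (1998). Local adaptivity of kernel estimates with plug-in local bandwidth selectors. *Scand. J. Statist.*, **25**, 503–520. (Theorem numbers refer to the preprint version.)

Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, **29**, 1653–1698.

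Leeb, H. and Pötscher, B.M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory*, **22**, 69–97.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.*, **25**, 387–413.

Nabeya, S. and Kariya, T. (1986). Transformations preserving normality and Wishart-ness. *J. Multivariate Anal.*, **20**, 251–264.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**. Springer, Berlin.

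Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *Proc. 39th ACM Symposium on Theory of Computing*, 75–84.

Prakasa Rao, B.L.S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A*, **31**, 23–36.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.*, **38**, 1953–1977.
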